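# THE TOTAL ERROR NEEDED TO ACCELERATE THE EXTRAGRADIENT ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient algorithm tolerates summable errors, so errors can be inserted on purpose in the hope of making it faster. We determine when this succeeds, for all accuracies $\epsilon$ at once, on monotone variational inequalities whose Lipschitz constant and initial distance to a solution are at most one. The errors are chosen by a rule which sees the operator only through its values, with a prescribed bound on the number of evaluations before each iterate.

In an infinite-dimensional Hilbert space, no such rule with summable errors, even a randomized one, reduces the number of iterates which are not $\epsilon$-solutions to a prescribed order $o(\epsilon^{-2})$ on all problems. With $O(1)$ evaluations per iteration on average, the optimal order $\epsilon^{-1}$ requires a worst-case total error of $\sqrt{2\ln K/\ln\ln K}$ in the first $K$ iterations, and the order $\epsilon^{-p}$, $1<p<2$, requires $\sqrt{\ln\ln K/\ln p}$. Both expressions are asymptotically sharp, including the constants.

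In $\mathbb R^d$, summable errors do give the order $\epsilon^{-1}$, with a constant independent of $d$. For deterministic rules the least total error lies between $\sqrt{\lfloor (d-1)/2\rfloor}$ and $O(\sqrt{d\ln(2d)})$.

**Keywords.** Acceleration, Extragradient method, Hilbert space, Oracle complexity, Summable errors, Variational inequality.

## 1. Introduction

The extragradient method of Korpelevich [14] is stable under computational errors [19]. Zaslavski [20] recently considered summable errors. He proved that, once the errors have dropped to the order of $\epsilon$, only $O(\epsilon^{-2})$ further iterates can fail to be approximate solutions with accuracy $\epsilon$.

Stability of this kind is also used to design algorithms: since every summable perturbation is allowed, one may choose a helpful one. This is the idea behind superiorization [6], inertial terms truncated to a summable size, and the learned perturbations of Martin and Belgioioso [15]. For monotone problems there is room for improvement. The order $\epsilon^{-2}$ is sharp for the unperturbed method [11], whereas anchored extragradient methods [5, 18] attain $\epsilon^{-1}$, the best order independent of the dimension [16, 17, 18]. Anchoring, however, is a perturbation of size about $1/k$ at step $k$, so it is not summable. We ask whether summable errors can accelerate the method and, if they cannot, how much error is needed.

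Let $X$ be a real Hilbert space and let $B(x,t)$ denote a closed ball. For a nonempty closed convex set $C\subset X$, let $P_C$ be the metric projection and $N_C$ the normal cone. A *problem* consists of such a set $C$ with $0\in C$ and a $1$-Lipschitz mapping $f:X\to X$, monotone on $C$, for which the solution set
$$S=\{x\in C:\ \langle f(x),y-x\rangle\ge0\text{ for all }y\in C\}$$
meets $B(0,1)$. We always start at $x_0=0$. A Lipschitz constant $L$ and an initial distance $R$ reduce to this case by scaling. Residuals are then multiplied by $LR$ and errors by $R$.

For $x\in C$ put $r(x)=\operatorname{dist}(0,f(x)+N_C(x))$, and let $r=\infty$ outside $C$. If $r(x)\le\epsilon$, then $x$ belongs to the set $S_\epsilon$ of approximate solutions used in [20]. For $C=X$ both conditions mean $\|f(x)\|\le\epsilon$.

Given points $x_k,y_k\in X$ and step sizes $\tau_k\in(0,1]$, set
$$\Delta_k=\|y_k-P_C(x_k-\tau_kf(x_k))\|+\|x_{k+1}-P_C(x_k-\tau_kf(y_k))\|,\tag{1.1}$$
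$$E_K=\sum_{k=0}^{K-1}\Delta_k,\qquad N(\epsilon)=\operatorname{Card}\{k\ge0:\ r(x_k)>\epsilon\}.$$
The errors are summable when $E_\infty<\infty$.

A *rule* is any measurable, possibly randomized, procedure which generates these sequences. It knows $C$, and it learns about $f$ only by evaluating $f$ at points of its choice. It has *allowance* $Q$ if $x_k$ is always produced after at most $Q(k)$ evaluations, where $Q(k)$ is a nonnegative integer. The allowance is *linear* if $Q(k)=qk$ for some natural number $q$. Some restriction on information is necessary, because a single error could otherwise move the iterate into $S$. Similarly, one error suffices to reach one prescribed accuracy. As in [20], we are interested in a single sequence and all $\epsilon$.

For $K\ge3$ define
$$b_1(K)=\sqrt{\frac{2\ln K}{\ln\ln K}},\qquad b_p(K)=\sqrt{\frac{\ln\ln K}{\ln p}}\quad(1<p<2).$$
We prove the following results.

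- Let $\dim X=\infty$ and $\varphi(\epsilon)=o(\epsilon^{-2})$. Whatever its allowance, no rule has both summable errors and $N=O(\varphi)$ on every problem (Theorem 3.1).
- Let $\dim X=\infty$ and $1\le p<2$. Among rules with linear allowance and a uniform bound $N(\epsilon)=O(\epsilon^{-p})$, the least worst-case growth of $E_K$ is $b_p(K)$, up to a factor arbitrarily close to one. The order $b_p(K)$ is attained without evaluating $f$ anywhere except at $x_k$ and $y_k$ (Theorems 4.1 and 4.2).
- In $\mathbb R^d$, a deterministic rule with linear allowance has $r(x_k)=O(1/k)$, uniformly in $d$, and $E_\infty=O(\sqrt{d\ln(2d)})$. For deterministic rules this total error is optimal up to a factor $O(\sqrt{\ln(2d)})$ (Theorems 5.1 and 5.2).

The upper bounds use monotonicity, which is stronger than the hypothesis of [20]. The lower bounds apply all the more to the wider class considered there.

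The closest lower bounds known to us concern unperturbed splitting methods [9], stationary linear methods [11], or the number of evaluations [16, 17]. The cost of safeguarding Anderson acceleration is also measured in evaluations in [13]. Here the cost is the size of the perturbations. The tools which we borrow are credited where they are used.

In all our constructions the step size is a fixed $\tau\in(0,1)$. We write
$$F=\tau f,\quad A=F+N_C,\quad \rho(x)=\tau r(x)=\operatorname{dist}(0,Ax),\quad \lambda_*=(1-\tau^2)^{-1}.$$
The following facts are standard [2].

**Lemma 1.1.** *For $\lambda>0$ the resolvent $J_\lambda=(I+\lambda A)^{-1}$ is a mapping from $X$ to $C$, and $I-J_\lambda$ is firmly nonexpansive. Moreover,*
$$\lambda\rho(J_\lambda x)\le\|x-J_\lambda x\|\le\min\{\lambda\rho(x),\operatorname{dist}(x,S)\}.$$

## 2. Auxiliary Results

We first study the anchored step of [5, 18] with a constant weight $\theta$. For $\theta=0$, inequality (2.3) is due to Cai, Oikonomou and Zheng [4].

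**Lemma 2.1.** *Let $x\in X$, $u\in C$, $x_*\in S$, $0\le\theta\le1-\tau^2$ and*
$$w=(1-\theta)u+\theta x,\qquad y=P_C(w-F(u)),\qquad u^+=P_C(w-F(y)).\tag{2.1}$$
*Put $\sigma(v)=\operatorname{dist}(0,Av+\theta(v-x))$. Then*
$$\|u^+-x_*\|^2+\theta\|y-x\|^2\le(1-\theta)\|u-x_*\|^2+\theta\|x-x_*\|^2,\tag{2.2}$$
$$\sigma(u^+)^2\le(1-\theta)\sigma(u)^2.\tag{2.3}$$
*If $\theta=1/\lambda>0$ and $z=J_\lambda x$, then also*
$$\|u^+-z\|^2+\theta\|y-z\|^2\le(1-\theta)\|u-z\|^2,\qquad \sigma(u^+)\le5\|u-z\|.\tag{2.4}$$

*Proof.* Let $z\in C$ and $\zeta\in Az$ be arbitrary. The two projection inequalities give
$$\|u^+-z\|^2\le\|w-z\|^2-\|w-y\|^2-\|y-u^+\|^2+2\langle F(y)-F(u),y-u^+\rangle-2\langle F(y),y-z\rangle.$$
The third and fourth terms add up to at most $\tau^2\|u-y\|^2\le(1-\theta)\|u-y\|^2$. By monotonicity, $\langle F(y),y-z\rangle\ge\langle\zeta,y-z\rangle$. Since $\|w-z\|^2-\|w-y\|^2$ is affine in $w$, we obtain
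$$\|u^+-z\|^2\le(1-\theta)\|u-z\|^2+\theta(\|x-z\|^2-\|x-y\|^2)-2\langle\zeta,y-z\rangle.$$
The choice $z=x_*$, $\zeta=0$ gives (2.2). The choice $z=J_\lambda x$, $\zeta=\theta(x-z)$ gives the first part of (2.4).

Set $s=u-u^+$, $t=u-y$, $e=F(u^+)-F(y)$ and $h=F(u)+\theta(u-x)$. The vector $\nu=w-F(y)-u^+$ lies in $N_C(u^+)$, so
$$(1-\theta)s+e\in Au^++\theta(u^+-x).\tag{2.5}$$
Monotonicity and $\langle\nu,s\rangle\le0$ imply $\langle h,s\rangle\ge\langle s+e,s\rangle$. Since $y=P_C(u-h)$, we also have $\langle h,t-s\rangle\ge\langle t,t-s\rangle$. Every $g\in h+N_C(u)$ therefore satisfies
$$\|g\|^2\ge2\langle g,t\rangle-\|t\|^2\ge2\langle h,t\rangle-\|t\|^2\ge\|s\|^2+2\langle e,s\rangle+\|t-s\|^2.$$
As $\|e\|^2\le(1-\theta)\|t-s\|^2$, it follows that $(1-\theta)\|g\|^2\ge\|(1-\theta)s+e\|^2$. Together with (2.5), this proves (2.3).

Finally, $z=J_\lambda x$ satisfies $z=P_C((1-\theta)z+\theta x-F(z))$, so $\|y-z\|\le2\|u-z\|$. Hence $\|s\|\le2\|u-z\|$ and $\|e\|\le3\|u-z\|$, and (2.5) gives the second part of (2.4). □

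Taking $\theta=0$, we see that an exact extragradient step increases neither $\rho$ nor the distance to any solution.

Let $x\in C$, $\lambda\ge\lambda_*$ and $0<\eta\le1/12$. A *stage* with data $(x,\lambda,\eta)$ consists of $\lceil2\lambda\ln(1/\eta)\rceil$ steps (2.1), with $\theta=1/\lambda$ and anchor $x$, starting from $u_0=x$.

**Lemma 2.2.** *Let $u_j$ be the points of a stage, let $x'$ be the last of them, and put $a=\|x-J_\lambda x\|$. Then for $x_*\in S$ and $j\ge1$,*
$$\|x'-J_\lambda x\|\le\eta a,\qquad\|x'-x_*\|^2\le\|x-x_*\|^2-(1-2\eta)^2a^2,$$
$$\rho(u_j)\le(1-\theta)^{j/2}\rho(x)+2a/\lambda,\qquad\rho(u_j)\le7a.$$
*Each step has error at most $4a/\lambda$ in the sense of (1.1).*

*Proof.* Let $n$ be the number of steps, $z=J_\lambda x$ and $p_j=\theta(1-\theta)^{n-1-j}$ for $0\le j<n$. Then $(1-\theta)^n\le\eta^2$ and $\sum p_j\ge1-\eta^2$. By (2.4), $\|u_j-z\|\le a$ and
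$$\|x'-z\|^2+\sum p_j\|y_j-z\|^2\le\eta^2a^2.$$
By (2.2), $\|x'-x_*\|^2\le\|x-x_*\|^2-\sum p_j\|y_j-x\|^2$. Minkowski's inequality gives
$$\Big(\sum p_j\|y_j-x\|^2\Big)^{1/2}\ge a\sqrt{1-\eta^2}-\eta a\ge(1-2\eta)a.$$
This proves the first two estimates. The next two follow from (2.3) and (2.4), because $\sigma(u_0)=\rho(x)$ and $\|u_j-x\|\le2a$. The error of a step is at most $2\theta\|u_j-x\|\le 4a/\lambda$. □

We now combine stages with increasing anchor weights, in the spirit of recursive regularization [1, 7]. Let $n$ be a natural number, and let $T$ be the largest integer with $n\eta^T\ge1$. The *cascade* of size $n$ from $x\in C$ starts at $x^0=x$. For $s=0,\dots,T$, the point $x^{s+1}$ is the output of the stage with data
$$(x^s,\lambda_s,\eta^{s+1}),\qquad\lambda_s=\lambda_*n\eta^s.$$

**Lemma 2.3.** *Let $x'=x^{T+1}$ and $\ell=\|x'-x\|$. There is a natural number $c_0$, depending only on $\tau$ and $\eta$, such that*
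$$\rho(x')\le c_0\ell/n,\qquad\|x'-x_*\|^2\le\|x-x_*\|^2-(1+10\eta)^{-2}\ell^2\quad(x_*\in S).\tag{2.6}$$
*The cascade has at most $c_0n$ steps, their errors add up to at most $c_0\ell$, and each of its points $u$ satisfies $\rho(u)\le\rho(x)+c_0\ell/n$.*

*Proof.* Put $z^s=J_{\lambda_s}x^s$ and $a_s=\|x^s-z^s\|$. Lemmas 1.1 and 2.2 give
$$a_{s+1}\le\lambda_{s+1}\rho(z^s)+\|x^{s+1}-z^s\|\le\eta(1+\eta^s)a_s.$$
Thus $a_s\le3\eta^sa_0$, and
$$|\ell-a_0|\le\eta a_0+(1+\eta)\sum_{s\ge1}a_s\le6\eta a_0.$$
In particular $a_0\le2\ell$. The first stage decreases $\|\cdot-x_*\|^2$ by at least $(1-2\eta)^2a_0^2$, and the later stages do not increase it. Since $(1+6\eta)/(1-2\eta)\le1+10\eta$, the second inequality in (2.6) follows. For the first, note that $\eta^T<1/(\eta n)$, so
$$\rho(x')\le7a_T\le42\ell/(\eta n).$$

Stage $s$ has at most $3\lambda_s(s+1)\ln(1/\eta)$ steps, each with error at most $4a_s/\lambda_s$. Summing over $s$ gives the bounds on the number of steps and on the total error. Finally, $2a_s/\lambda_s\le12\ell/n$, so $\rho(x^{s+1})\le\rho(x^s)/2+12\ell/n$. By Lemma 2.2, every point $u$ of the cascade satisfies $\rho(u)\le\rho(x)+36\ell/n$. □

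The last lemma constructs difficult problems. They consist of orthogonal blocks, each of which forces errors in its own interval of time. A single block is the shift operator used in lower bounds such as [17]. Randomized rules are handled by a reduction to block Krylov spaces, an idea used in [8].

**Lemma 2.4.** *Let $\dim X=\infty$, let $Q$ be an allowance, and let $1/\delta\ge10$ be an integer. For finitely or countably many $i$, let $a_i,\pi_i>0$ satisfy $\sum a_i^2\le1$, and let $k_i,t_i,n_i$ be natural numbers with $n_i\ge Q(k_i)$.*

*There is a random problem, with $C=X$ and with $f$ affine and firmly nonexpansive, having the following property. For every rule with allowance $Q$ and every $i$, with probability at least $1-\pi_i$,*
$$N(\delta^2a_i/n_i)\le t_i\quad\Longrightarrow\quad E_{k_i+t_i}-E_{k_i}\ge(1-5\delta)a_i-(1+E_{k_i})\frac{\sqrt{t_i}}{n_i}.\tag{2.7}$$

*Proof.* We describe block $i$, writing $a=a_i$, $n=n_i$ and $t=t_i$.

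*Step 1: the operator.* Let $M=n/\delta$. On $\mathbb R^M$ define $Ve_j=e_{j+1}$ for $j<M$ and $Ve_M=-e_1$. Put $G=(I-V)/2$ and $\xi=M^{-1/2}(1,\dots,1)^\top$. Then $G\xi=M^{-1/2}e_1$. The matrix $G$ is normal and firmly nonexpansive, and its eigenvalues satisfy
$$\operatorname{Re}\beta=|\beta|^2,\qquad 1\ge|\beta|\ge\sin\frac{\pi}{2M}\ge\frac1M.\tag{2.8}$$
Define $w\in\mathbb R^M$ by
$$w_j=M^{-1/2}\min\{1,\ (j-n)_+/n,\ (M-j)/n\}.$$
Then $w_1=\dots=w_n=w_M=0$, and
$$\|w\|\le1,\qquad\|Gw\|\le1/(2n),\qquad\langle w,\xi\rangle\ge1-3\delta.$$

Choose an integer $D\ge(n+1)M/(\delta\pi_i)$ and a unit vector $e\in\mathbb R^D$. Let $H$ be the space of $M\times D$ matrices with the Frobenius inner product. Take a subspace $X_i\subset X$ of dimension $MD$ and a uniformly random linear isometry $U:H\to X_i$. The subspaces for different $i$ are taken mutually orthogonal, and the isometries independent. Regard $U^*$ as a mapping on $X$ which vanishes on $X_i^\perp$, and set
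$$f_i(x)=UG(U^*x-a\xi e^\top),\qquad f=\sum_if_i.$$
The mapping $f$ is affine and firmly nonexpansive. It has a zero of norm $(\sum a_i^2)^{1/2}\le1$.

*Step 2: what is known at iteration $k_i$.* Condition on the other blocks and on the randomness of the rule. We reveal $U$ only as it is needed. If $U$ has been revealed on a subspace $Y\subset H$, its restriction to $Y^\perp$ is a uniformly random isometry onto the orthogonal complement of $UY$ in $X_i$.

Take independent standard Gaussian matrices $g_1,\dots,g_{n+1}\in H$. Suppose that the $j$th evaluation point has a nonzero component in $X_i$ orthogonal to $UY$. We generate the direction of its preimage by projecting $g_j$ onto $Y^\perp$, and add this direction to $Y$. We then reveal $U$ on the vector needed for the answer. The point $x_{k_i}$, which is produced after at most $n$ evaluations, is treated in the same way, with no answer required.

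Let $W\subset\mathbb R^D$ be the span of all rows of $g_1,\dots,g_{n+1}$, and put
$$Y_j=\{ye^\top+Z:\ y\in\operatorname{span}(e_1,\dots,e_j),\text{ all rows of }Z\text{ lie in }W\}.$$
All the Gaussian matrices lie in $Y_0$. Also $G\xi e^\top\in Y_1$, and $GY_j\subset Y_{j+1}$ for $j<M$. By induction, the subspace revealed after $j\le n$ evaluations lies in $Y_j$. Hence $U^*x_{k_i}\in Y_n$.

Let $e'$ be the projection of $e$ onto $W^\perp$. By rotation invariance, $\mathbb E(1-\|e'\|^2)\le(n+1)M/D$. Markov's inequality shows that $\|e'\|^2\ge1-\delta$ with probability at least $1-\pi_i$. Assume that this happens. The matrix $\tilde w=w(e')^\top$ is orthogonal to $Y_n$. With $v_k=U^*x_k-a\xi e^\top$, we get
$$\|\tilde w\|\le1,\qquad\|G\tilde w\|\le1/(2n),\qquad|\langle v_{k_i},\tilde w\rangle|\ge(1-4\delta)a.\tag{2.9}$$

*Step 3: exact steps do not remove this component.* By (1.1),
$$v_{k+1}=(I-\tau_kG+\tau_k^2G^2)v_k+h_k,\qquad\|h_k\|\le\Delta_k.$$
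For complex $z$ we have
$$|1-z+z^2|^2=1-|z|^2(1-|z|^2)-2|1-z|^2\operatorname{Re}z.$$
Using this identity for the upper bound and real parts for the lower bound, we obtain from (2.8) that
$$1-2|\beta|^2\le|1-\tau_k\beta+\tau_k^2\beta^2|\le1.\tag{2.10}$$
In particular $\|v_{k_i}\|\le1+E_{k_i}$.

Let $\Pi$ be a product of at most $t$ of the iteration matrices, and put $|\Pi|=(\Pi^*\Pi)^{1/2}$. The eigenvalue of $I-|\Pi|$ corresponding to $\beta$ lies between $0$ and $\min\{1,2t|\beta|^2\}\le\sqrt{2t}\,|\beta|$. Thus $\|(I-|\Pi|)\tilde w\|\le\sqrt t/n$, and (2.9) gives
$$\|\Pi v_{k_i}\|\ge|\langle v_{k_i},|\Pi|\tilde w\rangle|\ge(1-4\delta)a-(1+E_{k_i})\sqrt t/n.$$

If $N(\delta^2a/n)\le t$, then $\|f(x_k)\|\le\delta^2a/n$ for some $k\in[k_i,k_i+t]$. By (2.8), $\|v_k\|\le\delta a$. For the corresponding product $\Pi$ we have $\|v_k-\Pi v_{k_i}\|\le E_{k_i+t}-E_{k_i}$. This proves (2.7). □

## 3. Iterates With Summable Errors

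Our first theorem says that in infinite dimensions the order $\epsilon^{-2}$ of [20] cannot be improved, however the summable errors are computed. The allowance may grow arbitrarily fast, and the constants may depend on the problem.

**Theorem 3.1.** *Let $\dim X=\infty$, and let $\varphi:(0,1)\to(0,\infty)$ satisfy $\epsilon^2\varphi(\epsilon)\to0$ as $\epsilon\to0$. For every rule with an allowance $Q$ there is a problem, with $C=X$ and with $f$ affine and firmly nonexpansive, on which almost surely*
$$\sum_{k=0}^\infty\Delta_k=\infty\qquad\text{or}\qquad\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\varphi(\epsilon)}=\infty.$$

*Proof.* Put $\delta=1/10$, $a_i=1/(2i)$, $\pi_i=2^{-i}$ and $k_1=1$. Given $k_i$, choose a natural number $n_i\ge Q(k_i)$ so large that the numbers
$$\epsilon_i=\delta^2a_i/n_i,\qquad t_i=\lceil i\varphi(\epsilon_i)\rceil$$
satisfy $\sqrt{t_i}/n_i\le i^{-2}$. This is possible by the assumption on $\varphi$. Set $k_{i+1}=k_i+t_i$.

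Consider the random problem of Lemma 2.4. By the Borel–Cantelli lemma, almost surely (2.7) holds for all large $i$. On this event, suppose that $E_\infty<\infty$ and $N=O(\varphi)$. Then for all large $i$ we have $N(\epsilon_i)\le t_i$, and therefore
$$E_{k_{i+1}}-E_{k_i}\ge\frac1{4i}-\frac{1+E_\infty}{i^2}.$$
Summing over $i$ contradicts $E_\infty<\infty$. Thus the stated alternative holds almost surely for the random problem. By Fubini's theorem it holds almost surely for some fixed problem. □

## 4. Iterates With Slowly Diverging Error Sums

We now find how fast $E_K$ has to grow. The upper bound holds in every Hilbert space.

**Theorem 4.1.** *Let $1\le p<2$, $\tau\in(0,1)$ and $\gamma>0$. There are two deterministic rules with step size $\tau$ such that, on every problem,*
$$r(x_k)\le ck^{-1/p}\quad(k\ge1),\qquad\text{and hence}\qquad N(\epsilon)\le1+(c/\epsilon)^p.\tag{4.1}$$

*(a) The first rule evaluates $f$ only at the points $x_k$ and $y_k$, and $E_K\le c\,b_p(K)$ for all $K\ge3$.*

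*(b) The second rule has a linear allowance $qk$, and $E_K\le(1+\gamma)b_p(K)$ for all $K\ge K_0$.*

*The constants $c,q,K_0$ depend only on $p,\tau,\gamma$.*

*Proof.* Fix $\eta\in(0,1/12]$ with $10\eta<\gamma$. Both rules alternate cascades with exact extragradient steps. Cascade $i$ has size $n_i$ and displacement $\ell_i$, where
$$n_1=1,\qquad n_{i+1}=\lceil(4n_i/\ell_i)^p\rceil.\tag{4.2}$$
If $\ell_i=0$, then by (2.6) a solution has been found, and only exact steps follow.

Exact steps do not increase the distance to a solution. Hence (2.6) implies
$$\sum_i\ell_i^2\le(1+10\eta)^2\le4.\tag{4.3}$$
It follows that $n_{i+1}\ge2n_i$ and $\ell_i/n_i\le8n_{i+1}^{-1/p}$. By (2.6) and (2.3), the output of cascade $i$ and the exact iterates following it satisfy
$$\rho\le8c_0n_{i+1}^{-1/p}.\tag{4.4}$$

For rule (a), the steps of the cascades are themselves iterations, and cascade $i$ starts at iteration $c_0(n_i-1)$. It ends by iteration $c_0(2n_i-1)\le c_0(n_{i+1}-1)$, so the cascades do not overlap. The first cascade is a single stage, and its new points have $\rho\le7$ by Lemma 2.2. For $i\ge2$, Lemma 2.3 and (4.4) give $\rho\le10c_0n_i^{-1/p}$ throughout cascade $i$. Together with (4.4), this proves (4.1). The errors of cascade $i$ add up to at most $c_0\ell_i$.

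For rule (b), take the exact step from $x_{n_i-1}$, run cascade $i$ from the resulting point as an auxiliary computation, and let $x_{n_i}$ be its output. Then $\Delta_{n_i-1}=\ell_i$, and all other errors vanish. Again (4.4) gives (4.1). The point $x_k$ is produced after at most
$$2k+2c_0\sum_{n_i\le k}n_i\le(2+4c_0)k$$
evaluations.

For either rule, only cascades with $n_i\le K$ contribute to $E_K$. Let $m$ be their number. By (4.3),
$$\sum_{i\le m}\ell_i\le(1+10\eta)\sqrt m.\tag{4.5}$$
It remains to bound $m$, and we may assume that $m\ge2$. If $p>1$, then (4.2) gives $\ln K\ge p^{m-2}\ln2$. If $p=1$, then (4.2), (4.3) and the inequality of arithmetic and geometric means give
$$K\ge n_m\ge\prod_{i<m}\frac4{\ell_i}\ge(m-1)^{(m-1)/2}.$$
In both cases $m\le(1+o(1))b_p(K)^2$ as $K\to\infty$, uniformly over all problems. Both assertions now follow from (4.5). □

The constant in part (b) cannot be lowered, even if only the count $N(\epsilon)$ is prescribed.

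**Theorem 4.2.** *Let $\dim X=\infty$, $1\le p<2$, $c>0$ and $\gamma\in(0,1)$, and consider a rule with linear allowance. For all sufficiently large $K$ there is a problem, with $C=X$ and with $f$ affine and firmly nonexpansive, on which with probability at least $1-\gamma$*
$$E_K\ge(1-\gamma)b_p(K)\qquad\text{or}\qquad N(\epsilon)>c\epsilon^{-p}\text{ for some }\epsilon\in(0,1).$$

*Proof.* Let $Q(k)=qk$. Choose an integer $1/\delta\ge10$ with $7\delta\le\gamma$, and put $m=\lfloor(1-\delta)b_p(K)^2\rfloor$. For $1\le i\le m$ define
$$a_i=m^{-1/2},\qquad\pi_i=\delta/m,\qquad k_1=\lceil m^{4/(2-p)}\rceil,\qquad n_i=qk_i,$$
$$t_i=\lceil c(\delta^2a_i/n_i)^{-p}\rceil,\qquad k_{i+1}=k_i+t_i.$$
There is $c_1\ge1$, independent of $K$, such that
$$t_i\le k_{i+1}\le c_1(\sqrt m\,k_i)^p.\tag{4.6}$$
For $p=1$ this gives $\ln k_{m+1}\le(\frac12+o(1))m\ln m$. For $p>1$ it gives $\ln k_{m+1}=O(p^m\ln m)$. By the choice of $m$, in both cases $k_{m+1}\le K$ when $K$ is large. Inequality (4.6) also implies
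$$\frac{\sqrt{t_i}}{n_i}\le\sqrt{c_1}\,m^{p/4}k_1^{p/2-1}\le\sqrt{c_1}\,m^{-3/2}.$$

By Lemma 2.4 and Fubini's theorem, there is a problem on which (2.7) holds for all $i\le m$ with probability at least $1-\delta$. On this event, suppose that $N(\epsilon)\le c\epsilon^{-p}$ for all $\epsilon\in(0,1)$. If $E_K\le\sqrt m$ and $K$ is large, then
$$E_{k_{i+1}}-E_{k_i}\ge\frac{1-5\delta}{\sqrt m}-\frac{2\sqrt{c_1}}m\ge\frac{1-6\delta}{\sqrt m}\qquad(1\le i\le m).$$
Summing gives $E_K\ge(1-6\delta)\sqrt m$. The same inequality is trivial if $E_K>\sqrt m$. For large $K$ its right-hand side is at least $(1-7\delta)b_p(K)$. □

**Remark 4.3.** Theorems 3.1 and 4.2 also hold for the perturbed Krasnosel'skii–Mann iteration
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_k\Psi(x_k)+h_k,\qquad\alpha_k\in[0,1],$$
of a nonexpansive mapping $\Psi$, with $\Delta_k=\|h_k\|$ and $r(x)=\|x-\Psi(x)\|/2$. Indeed, for $f$ as in Lemma 2.4 the mapping $\Psi=I-2f$ is nonexpansive. The multipliers $1-2\alpha_k\beta$ satisfy the two bounds in (2.10), and no other property of the multipliers was used.

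## 5. Iterates in Finite-Dimensional Spaces

In $\mathbb R^d$ summable errors suffice. We use the theorem of Bubeck, Klartag, Lee, Li and Sellke [3] on chasing nested convex bodies, in the following form. Suppose that convex bodies $K_1\supset K_2\supset\cdots$ in $B(0,3)\subset\mathbb R^d$ are presented one at a time. Then points $\xi_i\in K_i$ can be chosen deterministically, without knowledge of the later bodies, so that
$$\sum_i\|\xi_{i+1}-\xi_i\|=O\big(\sqrt{d\ln(2d)}\big),\tag{5.1}$$
with an absolute constant.

**Theorem 5.1.** *Let $X=\mathbb R^d$ and $\tau\in(0,1)$. There is a deterministic rule with step size $\tau$ and allowance $qk$ such that, on every problem,*
$$r(x_k)\le c/k\quad(k\ge1),\qquad\sum_{k=0}^\infty\Delta_k\le c\sqrt{d\ln(2d)}.$$
*The constants $c$ and $q$ depend only on $\tau$.*

*Proof.* *Step 1: computing resolvents.* Let $v\in B(0,3)$, $\lambda\ge1$, $\alpha\in(0,1]$ and $z=J_\lambda v$. We show that the classical center-of-gravity method finds a point of $C$ within distance $\alpha$ of $z$ using $O(d\ln(2\lambda/\alpha))$ evaluations.

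Put $\theta=1/\lambda$ and $\kappa=\theta^2/8$. The mapping $G(u)=F(u)+\theta(u-v)$ is $2$-Lipschitz and $\theta$-strongly monotone on $C$. Hence
$$\Phi(u)=P_C\big(P_Cu-\tfrac\theta4G(P_Cu)\big)$$
is a $(1-\kappa)$-contraction with fixed point $z$. For $H=I-\Phi$ we have
$$\langle H(u),u-z\rangle\ge\kappa\|u-z\|^2\ge\kappa\|H(u)\|^2/4.$$

Start with the body $B(v,5)$, which contains $B(z,1)$, and evaluate $H$ at the centroid $u$ of the current body. If $\|H(u)\|\le\kappa\alpha$, then $P_Cu$ is the required point. Otherwise intersect the body with the half-space $\{y:\langle H(u),y-u\rangle\le0\}$. This half-space contains $B(z,\kappa^2\alpha/4)$. By Grünbaum's inequality [12], each cut multiplies the volume by at most $1-1/e$. The claimed bound follows by comparing volumes.

*Step 2: approximate solutions along a short path.* Fix $x_*\in S\cap B(0,1)$. For $i\ge i_0$, where $i_0$ is chosen below, put $\delta_i=i^{-4}$, $\lambda=\lambda_*4^i$ and $g(v)=v-J_\lambda v$.

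Take a $\delta_i$-net in $B(0,1)$ with at most $(3i^4)^d$ points. At each point $v$ of the net, compute $g(v)$ with accuracy $\delta_i$, and keep $v$ if the computed vector has norm at most $2\delta_i$. Every kept point has $\|g(v)\|\le3\delta_i$. By Lemma 1.1, every net point within $\delta_i$ of $x_*$ is kept.

Let $D_i$ be the closed $2\delta_i$-neighborhood of the convex hull of the kept points. Then $B(x_*,\delta_i)\subset D_i\subset B(0,3)$. Apply (5.1) to the bodies $D_{i_0}\cap\dots\cap D_i$ to obtain points $\xi_i$.

If $\bar v=\sum p_vv$ is a convex combination of kept points, firm nonexpansiveness gives
$$\sum p_v\|g(\bar v)-g(v)\|^2\le\sum p_v\langle g(\bar v)-g(v),\bar v-v\rangle=-\sum p_v\langle g(v),\bar v-v\rangle\le6\delta_i.$$
Consequently $\|g(\xi_i)\|\le5\delta_i+\sqrt{6\delta_i}\le8i^{-2}$.

Compute $u\in C$ within $4^{-i}$ of $J_\lambda\xi_i$. Let $z_i$ be the result of one step (2.1) from $u$, with anchor $\xi_i$ and $\theta=1/\lambda$. By (2.4),
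$$\|z_i-\xi_i\|\le9i^{-2},\qquad\rho(z_i)\le14\cdot4^{-i}.\tag{5.2}$$
The computation of $z_i$ takes $O((3i^4)^ddi)$ evaluations. We can choose $i_0=O(d\ln(2d))$ so that this number is at most $2^i$ for all $i\ge i_0$.

*Step 3: the rule.* Generate $x_k$ for $k<2^{i_0}$ by rule (b) of Theorem 4.1, with $p=1$ and $\eta=1/12$. For $i\ge i_0$ set $x_{2^i}=z_i$, and take exact steps otherwise. The allowance is linear, and $r(x_k)\le c/k$ by (4.1), (5.2) and (2.3).

At most $i_0$ cascades occur, so by (4.5) their errors add up to at most $2\sqrt{i_0}$. The error which produces $z_{i_0}$ is bounded by an absolute constant. An exact step from $u$ has $\|y-u\|\le\rho(u)$ and $\|u^+-y\|\le\|y-u\|$. Hence $2^i$ exact steps from $z_i$ move the point by at most $28\cdot2^{-i}$. By (5.2), the error which produces $z_{i+1}$ is at most
$$\|\xi_{i+1}-\xi_i\|+18i^{-2}+28\cdot2^{-i}.$$
Summing these bounds and using (5.1) completes the proof. □

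For the lower bound we force movements in mutually orthogonal directions, as is done for convex body chasing in [10]. Here we must also prevent the exact steps from performing these movements at no cost. Affine operators no longer serve, since they are identified by $d+1$ evaluations.

**Theorem 5.2.** *Let $X=\mathbb R^d$, $1\le p<2$ and $c>0$. Suppose that a deterministic rule with an allowance $Q$ satisfies $N(\epsilon)\le c\epsilon^{-p}$ for all problems and all $\epsilon\in(0,1)$. Then the supremum of $E_\infty$ over the problems with $C=X$ is at least $\sqrt{\lfloor(d-1)/2\rfloor}$.*

*Proof.* Put $m=\lfloor(d-1)/2\rfloor$. We may assume that $m\ge1$ and that $E_\infty\le d$ on all these problems. Write points as $(s,u_1,\dots,u_m)\in\mathbb R\times\mathbb C^m$. If there is a remaining coordinate, the corresponding component of $f$ will be zero. Fix $\delta\in(0,1/4)$, and set
$$a=\sqrt{(1-\delta^2)/m},\qquad\gamma_n=\delta8^{-n}.$$

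*Step 1: parameters.* Let $k_1=1$. Given $k_i$, put $n_i=Q(k_i)$. For a number $\omega_i\in(0,1)$ define
$$\mu_i=\omega_i^{1+p/2},\qquad\epsilon_i=\delta a\omega_i,\qquad t_i=\lceil c\epsilon_i^{-p}\rceil,\qquad k_{i+1}=k_i+t_i.$$
Since $p<1+p/2<2$, we can take $\omega_i$ so small that
$$\frac{4\omega_i^2}{\mu_i\gamma_{n_i}^2}\le\frac1{6m},\qquad2\mu_it_i\le\delta,\qquad\frac{100(1+d)\omega_i}{\gamma_{n_i}}\le\delta a.\tag{5.3}$$
Put $g_i=\mu_i+\sqrt{-1}\,\omega_i$, so that $\omega_i\le|g_i|\le2\omega_i$.

*Step 2: a family of problems.* Consider nested intervals $I_n=[s_n-\gamma_n,s_n+\gamma_n]$, where $s_0=0$ and $s_{n+1}=s_n\pm\gamma_n/4$. The two candidates for $I_{n+1}$ are disjoint. Let $s_*$ be the common point of all the intervals. Then $|s_*-s_n|\le3\gamma_n/8$.

Define a continuous function $h$ by requiring that $h(s)=s/4$ outside $I_0$, that $h(s_n\pm\gamma_n)=\pm\gamma_n/4$, and that $h$ be affine on each component of $I_n\setminus I_{n+1}$. All its slopes lie in $[1/6,1/2]$, and $h(s_*)=0$.

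Let $\chi_i$ be the trapezoidal function which equals $1$ for $|s-s_{n_i}|\le\gamma_{n_i}/2$ and vanishes outside $I_{n_i}$. It is $(2/\gamma_{n_i})$-Lipschitz, and $\chi_i(s_*)=1$. For $z_i\in\{a,-a\}$ set
$$f(s,u_1,\dots,u_m)=\Big(h(s),\ \big(g_i(u_i-\chi_i(s)z_i)\big)_{i=1}^m\Big).$$
For two points whose difference is $(\bar s,\bar u_1,\dots,\bar u_m)$, the inner product in the definition of monotonicity is at least
$$\frac{\bar s^2}6+\sum_i\Big(\mu_i|\bar u_i|^2-\frac{4\omega_i}{\gamma_{n_i}}|\bar s||\bar u_i|\Big).$$
This is nonnegative by (5.3). The Lipschitz constant of $f$ is at most $1/2+\sum_i6\omega_i/\gamma_{n_i}\le1$. The point $(s_*,z_1,\dots,z_m)$ is a zero of norm at most one. Thus every choice of signs defines a problem.

*Step 3: choice of the signs.* At the $n$th evaluation, choose $I_n$ so that it does not contain the first coordinate of the evaluation point. When $x_{k_i}$ is produced, choose $z_i$ at distance at least $a$ from its $u_i$-coordinate. Signs which are never needed are chosen arbitrarily.

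These choices are consistent with all the answers. Indeed, $\chi_i$ vanishes at the first $n_i$ evaluation points, and both $I_{n_i}$ and $z_i$ are fixed before any later evaluation. We consider the resulting problem.

*Step 4: the errors.* Let $\sigma_k$ and $\sigma_k'$ be the first coordinates of $x_k$ and $y_k$ minus $s_*$. The bounds on the slopes of $h$ give
$$|\sigma_k'|\le|\sigma_k|+\Delta_k,\qquad|\sigma_{k+1}|\le(1-\tau_k/12)|\sigma_k|+\Delta_k.$$
Therefore
$$\sum_k\tau_k(|\sigma_k|+|\sigma_k'|)\le25(1+d).\tag{5.4}$$

Fix $i$, and let $v_k$ be the $u_i$-coordinate of $x_k$ minus $z_i$. The corresponding component of $f$ differs from $g_i(u_i-z_i)$ by at most $4\omega_i|s-s_*|/\gamma_{n_i}$. Also $\operatorname{Re}(1-\tau_kg_i+\tau_k^2g_i^2)\ge1-2\mu_i$. Hence
$$|v_{k+1}|\ge(1-2\mu_i)|v_k|-\Delta_k-\frac{4\omega_i}{\gamma_{n_i}}\tau_k(|\sigma_k|+|\sigma_k'|).$$
Since $|v_{k_i}|\ge a$, inequalities (5.3) and (5.4) imply
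$$|v_k|\ge(1-2\delta)a-(E_{k_{i+1}}-E_{k_i})\qquad(k_i\le k\le k_{i+1}).$$

For some $k$ in this range, $\|f(x_k)\|\le\epsilon_i$. Then $|\sigma_k|\le6\epsilon_i$, and
$$\omega_i|v_k|\le(1+24\omega_i/\gamma_{n_i})\epsilon_i\le2\epsilon_i.$$
Thus $|v_k|\le2\delta a$, and so $E_{k_{i+1}}-E_{k_i}\ge(1-4\delta)a$. Summing over $i$, we obtain
$$E_\infty\ge(1-4\delta)\sqrt{(1-\delta^2)m}.$$
Letting $\delta\to0$ proves the theorem. □

Theorems 3.1 and 5.1 together answer the question of the Introduction.

**Corollary 5.3.** *Let $1\le p<2$. A rule with linear allowance which has summable errors and satisfies $N(\epsilon)=O(\epsilon^{-p})$ on every problem exists if and only if $X$ is finite-dimensional.*
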